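# When More Labels Hurt: A Square-Root Law for Truncated Learning in Incremental Feature Spaces

Claude

*Autonomous unpublished manuscript*

Learners for data streams with growing feature spaces often economize twice: they query only some labels, and they keep only a fraction of their weights. The FLLS algorithm of Gu, Qian and Hou does both, and its accuracy was seen to fall at high query ratios, an effect attributed to noise. We ask whether extra labels can hurt when there is no noise at all. They can, and the onset is sharp. Suppose that each batch of new features makes room for $\Delta$ more weights, and that the stream has a unit-margin separator of $\ell_1$ norm $\Lambda$. If FLLS requests fewer than about $\sqrt\Delta/\Lambda$ labels per batch, its expected number of mistakes is bounded independently of the horizon. If it requests slightly more, an explicit fixed stream with three relevant features forces linearly many mistakes for an exponentially long time. Well above the threshold, we determine the worst sustained error rate with its leading constant, and this rate increases with the query parameter. Tuning the projection radius reduces the damage but does not remove the threshold.

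**Additional Key Words and Phrases:** trapezoidal data streams, label scarcity, passive-aggressive learning, hard thresholding

## 1 INTRODUCTION

In a trapezoidal data stream, new features keep arriving together with new instances [2]. A monitoring network is a typical source: sensors are added in batches, and an expert labels a few of the readings. For such streams, Gu, Qian and Hou [1] proposed FLLS. It queries a label with a probability that decreases with its confidence, takes a passive-aggressive step, rescales into an $\ell_1$ ball, and keeps the largest $B$-fraction of the weights.

Querying and truncation look like independent savings, and one expects additional labels to help. Some of the accuracy curves in [1, Section 5.2] nevertheless decline as the query ratio grows, which the authors attribute to overfitting noisy data. This suggests a question: *on perfectly separable data, how many labels can a growing, truncated model absorb?*

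A first attempt is to apply the mistake bounds of [1], which do not depend on $B$. Their proof, however, assumes that rescaling and truncation never increase the distance to the separator (Lemma 1, Sub-case 2.2). This is false, and Theorem 3 and Proposition 1 below are counterexamples to [1, Theorem 1] for the algorithm as stated. The effect of truncation therefore has to be measured.

Two opposing effects determine the answer. An update on a nearly fitted instance adds only a little weight to a relevant feature. Truncation may delete this weight and keep the rest of the update, so the damage grows with the number of labels. On the other hand, the deletion can happen only after all new slots are occupied by larger weights. Filling $\Delta$ slots to a given height takes a movement proportional to $\sqrt\Delta$.

Our contributions are the following.

1. We prove a horizon-independent mistake bound for FLLS, with rescaling and truncation included, below $\sqrt\Delta/\Lambda$ labels per batch (Theorem 1).
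2. We show that this threshold is asymptotically sharp, including its constant. On one fixed stream, a small relative increase of the query probability multiplies the number of mistakes by an unbounded factor (Theorem 3 and Corollary 1).
3. We bound the sustained error rate above the threshold from both sides, with matching leading constants far above it (Theorems 2 and 4).

Section 2 reviews earlier work. Section 3 gives the model and the hard stream, Section 4 contains the main proofs, and Section 5 examines the parameters. Section 6 concludes.

## 2 RELATED WORK

Our question connects two lines of research: sparsity by truncation, and learning from selectively queried labels.

### 2.1 Learning with Truncated Weights

Zhang et al. [2] combined passive-aggressive updates [3] with projection and truncation on trapezoidal streams. It is known that truncation can exclude useful features. Langford, Li and Zhang [6] observe that a zero coefficient is rounded back to zero after a small update, and Wang et al. [7] note that a naively truncated Perceptron can fail. Our hard stream uses this mechanism.

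Quantitative results are available for batch optimization under restricted strong convexity and smoothness. For iterative hard thresholding, the sparsity level must exceed that of the comparator by the square of the condition number. Jain, Tewari and Kar [8] proved sufficiency up to a constant. Liu and Barber [9] proved the sharp statement, with a lower bound that starts the method at a bad stationary point. Qiao and Maros [10] treat Polyak-type step sizes, which are the batch relatives of the passive-aggressive step.

These results concern a fixed objective and a fixed budget, and a large enough budget suffices. Here the learner starts at zero, its budget keeps growing, and it can still fail against a 3-sparse separator. The deciding quantity is the increase of the budget relative to the square of the number of labels.

### 2.2 Learning with Scarce Labels

The query rule of FLLS is due to Cesa-Bianchi, Gentile and Zaniboni [4]. Lu, Zhao and Hoi [5] analyzed it for passive-aggressive updates without truncation. We borrow their potential, the squared distance to a multiple of the separator.

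More data can hurt empirical risk minimization [11], and uncertainty sampling can outperform full supervision because it implicitly changes the loss [12]. The effect studied here occurs with a margin and without noise, and it disappears when the sparsity steps are removed. We know of no earlier threshold relating labels to the growth of a sparsity budget.

## 3 OUR APPROACH

### 3.1 Notations

A stream has $N$ batches of $L$ rounds, so $T=NL$. Fix $B\in(0,1)$. Each batch brings $\Delta/B$ new features, where $\Delta$ and $\Delta/B$ are integers. In batch $j$ the dimension is $d_t=j\Delta/B$, and the learner may keep $k_t=j\Delta$ weights. This is the equal-chunk protocol of [1, Section 5.1].

Vectors are padded with zeros, and $\|\cdot\|$ is the Euclidean norm. A stream is *$\Lambda$-separable* if it is fixed in advance and there is a vector $u$ with
$$\|u\|_1\le\Lambda,\qquad \|x_t\|\le1,\qquad y_t\,u\cdot x_t\ge1\quad(t\le T).$$

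Let $M_j$ be the number of mistakes in the first $j$ batches, whether or not those rounds were queried. The *worst sustained rate*, in mistakes per batch, is
$$\mathcal R=\sup_{\Lambda\text{-separable streams}}\ \min_{1\le j\le N}\frac{\mathbb E M_j}{j}.$$

Table 1 lists the derived quantities. The query parameter $\rho$ may be any positive number, as in the experiments of [1].

**Table 1. Notations**

| Symbol | Definition | Meaning |
|---|---|---|
| $\pi$ | $\rho/(1+\rho)$ | query probability at margin one |
| $n$ | $\pi L$ | nominal number of labels per batch |
| $\kappa$ | $\Lambda n/\sqrt\Delta$ | label load |
| $\eta$ | $(\Lambda^2L/\Delta)^{1/3}$ | error term, independent of $\rho$ |
| $c_\rho$ | $\max_{\sigma\ge1}\sigma^{-2}\bigl(1+(\sigma-1)/\rho\bigr)$ | mistakes per unit of queried squared loss |

The last maximum is attained at $\sigma_\rho=\max\{1,2(1-\rho)\}$. Thus $c_\rho=1/(4\rho(1-\rho))$ for $\rho\le1/2$, and $c_\rho=1$ otherwise. In both cases $c_\rho\le1/\pi$.

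### 3.2 The FLLS Algorithm

Starting from $w_1=0$, round $t$ has four steps.

1. Predict the sign of $q_t=w_t\cdot x_t$, with any convention at zero. Draw $\delta_t\in\{0,1\}$ with mean $p_t=\rho/(\rho+|q_t|)$, and query the label if $\delta_t=1$.
2. With $\ell_t=\max\{0,1-y_tq_t\}$ and $\tau_t=\delta_t\ell_t/\|x_t\|^2$, put $\bar w_{t+1}=w_t+\tau_ty_tx_t$.
3. Rescale: $\hat w_{t+1}=\min\{1,\lambda/\|\bar w_{t+1}\|_1\}\,\bar w_{t+1}$.
4. Obtain $w_{t+1}$ by keeping the $k_t$ entries of $\hat w_{t+1}$ of largest magnitude.

We allow $\lambda=\infty$. An unqueried round changes nothing. The *cutoff* $r_t=\|\hat w_{t+1}-w_{t+1}\|_\infty$ is the largest magnitude deleted in round $t$.

### 3.3 The Lock-Out Stream

The construction has parameters $0<\varepsilon\le1/100$, $\sigma\in[1+\varepsilon,1/\varepsilon]$ and an integer $m\ge1$. It does not depend on $\rho$ or $\lambda$. All labels are $+1$. Other label patterns follow by replacing $(x_t,y_t)$ with $(-x_t,-y_t)$, which preserves the updates.

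Put
$$a=\frac{\varepsilon\Lambda(\sigma-1)}{2\sigma},\qquad \chi=\frac{\sigma}{(\sigma-1)(1-\varepsilon)^2\Lambda},$$
$$u=-\frac{a}{\sigma-1}e_1+\Bigl(2a+\frac a{\sigma-1}\Bigr)e_2+(1-\varepsilon)\Lambda e_3 .$$
Then $\|u\|_1=\Lambda$. Define $a_0=a$ and $a_i=a_{i-1}-\sigma(\sigma-1)/a_{i-1}$ for $1\le i\le m$. Finally, let
$$H=\lfloor\varepsilon L/m\rfloor,\qquad L'=L-1-mH,\qquad \nu=(a-a_m)/L'.$$

In batch 1, choose $\Delta-2$ *filler* features other than features 1, 2 and 3. Let $z$ be the unit vector with equal positive entries on the remaining $\Delta/B-\Delta-1$ features of that batch. In every later batch, choose $\Delta$ of the new features as fillers. Split the fillers of batch $j$ into $m$ groups of nearly equal size, and let $f_{j,i}$ be the unit vector with equal positive entries on group $i$.

Batch $j$ consists of three parts.

- **Opening round.** Present $(e_1+e_2)/(2a)$ if $j=1$, and $e_2$ otherwise.
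- **Conflict runs.** For $i=1,\dots,m$, present $H$ copies of
$$-\frac{\sigma-1}{a_{i-1}}e_1+\varphi_if_{j,i}.$$
- **Routine rounds.** For $i=1,\dots,L'$, present
$$\frac{1}{a_m+i\nu}e_1+\chi e_3+\psi_iz.$$

The positive coefficients $\varphi_i$ and $\psi_i$ make these instances unit vectors.

The first round gives feature 1 a large weight of the wrong sign. The conflict runs try to correct it, and in doing so they fill the new slots. The routine rounds then undo the correction. If this work is spread over enough labels, every increment to feature 3 is smaller than the filler weights and is deleted.

## 4 THEORETICAL ANALYSIS

Two lemmas reduce the upper bounds to estimates of the cutoff. They are followed by four theorems: a bound below the threshold, a bound at every load, the lower bound, and the resulting asymptotic law. Write
$$P_t=\sum_{s\le t}\tau_s,\qquad V_t=\sum_{s\le t}\tau_s\ell_s.$$

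**Lemma 1.** *Let the stream be $\Lambda$-separable by $u$, let $\theta\ge1$, and assume $\lambda\ge\theta\|u\|\sqrt{d_T}$. Then for every $t$,*
$$\|w_{t+1}-\theta u\|^2+V_t+2(\theta-1)P_t\le\theta^2\|u\|^2+2\theta\Lambda\sum_{s\le t}r_s. \tag{1}$$
*Moreover, $\mathbb EM_j\le c_\rho\,\mathbb EV_{jL}$ for every $j$.*

*Proof.* If $\tau_t>0$, then $y_tq_t=1-\ell_t$ and $\tau_t\|x_t\|^2=\ell_t$. Hence in every round
$$\|\bar w_{t+1}\|^2=\|w_t\|^2+\tau_t(2-\ell_t). \tag{2}$$
Since $y_tu\cdot x_t\ge1$, it follows that
$$\|\bar w_{t+1}-\theta u\|^2\le\|w_t-\theta u\|^2-\tau_t\ell_t-2(\theta-1)\tau_t. \tag{3}$$

If rescaling is active, then $\|\hat w_{t+1}\|\ge\lambda/\sqrt{d_T}\ge\theta\|u\|$. The function $s\mapsto\|s\hat w_{t+1}-\theta u\|^2$ is then nondecreasing for $s\ge1$, so rescaling does not increase the distance to $\theta u$.

Truncation changes the squared distance by
$$2\theta u\cdot(\hat w_{t+1}-w_{t+1})-\|\hat w_{t+1}-w_{t+1}\|^2\le2\theta\Lambda r_t.$$
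Summing over the rounds gives (1).

On a mistake, $\ell_t=1+|q_t|$, so $1/p_t=1+(\ell_t-1)/\rho\le c_\rho\ell_t^2$. The conditional expectation of $\tau_t\ell_t$ is therefore at least $p_t\ell_t^2\ge1/c_\rho$. Summing gives the second claim. □

Assume $\eta<1$. Call round $t$ *light* if $\ell_t\le\eta$, and *heavy* otherwise. A light round has $|q_t|\ge1-\eta$, and so
$$p_t\le\frac{\pi}{1-\eta}. \tag{4}$$

**Lemma 2.** *For every round $t$, in batch $j$,*
$$r_t\le\frac1{\sqrt\Delta}\sum_{s=(j-1)L+1}^{t}\tau_s, \tag{5}$$
$$r_t\le\delta_t\min\Bigl\{\frac{\|\bar w_{t+1}\|}{\sqrt{j\Delta}},\ \frac{\lambda}{j\Delta}\Bigr\}, \tag{6}$$
$$\Lambda\sum_{s\le t,\ s\text{ heavy}}r_s\le3\eta P_t. \tag{7}$$

*Proof.* If $r_t>0$, then $\delta_t=1$ and at least $j\Delta$ entries of $\hat w_{t+1}$ have magnitude at least $r_t$. This proves (6).

The support at the start of batch $j$ has at most $(j-1)\Delta$ elements, so at least $\Delta$ of these large entries lie outside it. The norm of the weights outside that support starts at zero. An update increases it by at most $\tau_s$, and rescaling and truncation do not increase it. This proves (5).

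For (7), equation (2) gives $\|\bar w_{s+1}\|^2\le2P_t$ for $s\le t$. Also $k_s\ge s\Delta/L$. A queried heavy round has $\tau_s>\eta$, so there are at most $P_t/\eta$ such rounds, and the sum of $s^{-1/2}$ over them is at most $2\sqrt{P_t/\eta}$. By (6), the left side of (7) is at most
$$\Lambda\sqrt{2P_tL/\Delta}\cdot2\sqrt{P_t/\eta}=2\sqrt2\,\eta P_t\le 3\eta P_t.\qquad\square$$

Inequality (5) is the source of the square root. A step of size $\tau$ adds $\tau/\sqrt\Delta$ to the bound on the cutoff, and this addition is charged once for each remaining label of the batch.

**Theorem 1.** *Suppose $\kappa+5\eta<1$, and put $\theta=1/(1-\kappa-5\eta)$. If the stream is $\Lambda$-separable by $u$ and $\lambda\ge\theta\|u\|\sqrt{d_T}$, then*
$$\mathbb EM_N\le\frac{c_\rho\|u\|^2}{(1-\kappa-5\eta)^2}.$$

*Proof.* Sum (5) over the queried light rounds. Each $\tau_s$ is counted at most once for round $s$, and once for every later queried light round of its batch. By (4), the expected number of these later rounds, given the first $s$ rounds, is at most $n/(1-\eta)$. Thus
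$$\Lambda\,\mathbb E\sum_{t\text{ light}}r_t\le\Bigl(\frac\Lambda{\sqrt\Delta}+\frac\kappa{1-\eta}\Bigr)\mathbb EP_T\le(\kappa+2\eta)\,\mathbb EP_T.$$
The last step uses $\Lambda/\sqrt\Delta\le\eta^{3/2}\le\eta$ and $\kappa\le1-\eta$.

Adding (7) gives $\Lambda\,\mathbb E\sum_tr_t\le(1-1/\theta)\,\mathbb EP_T$. After taking expectations in (1), the terms in $P_T$ cancel, leaving $\mathbb EV_T\le\theta^2\|u\|^2$. The second claim of Lemma 1 finishes the proof. □

For small $\eta$, Theorem 1 covers loads up to nearly one. At higher loads we use (6), which says that keeping many slots filled requires a large norm.

**Theorem 2.** *Suppose $\eta<1/3$. Put $\theta=1/(1-3\eta)$, $b=\theta\Lambda$ and $\tilde\kappa=\theta\kappa/(1-\eta)$, and assume $\lambda\ge b\sqrt{d_T}$. Every $\Lambda$-separable stream satisfies*
$$\mathbb EM_N\le c_\rho\min\Bigl\{(b+4\tilde\kappa\sqrt N)^2,\ \ b^2+\frac{2\tilde\kappa\lambda}{\sqrt\Delta}(1+\ln N)\Bigr\}. \tag{8}$$
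*If $N>J:=\lceil b^2\rceil$, then also*
$$\mathcal R\le c_\rho\Bigl(\tilde\kappa^2+\frac{17(1+\tilde\kappa)^2}{\ln\frac{N+1}{J+1}}\Bigr). \tag{9}$$

*Proof.* Define
$$v_j=\mathbb EV_{jL},\qquad Y_j=b^2+2\theta\Lambda\,\mathbb E\sum_{t\le jL,\ t\text{ light}}r_t.$$
By (7) and $3\eta\theta=\theta-1$, the heavy rounds in (1) are absorbed by the term $2(\theta-1)P_t$. Consequently $v_j\le Y_j$, and every round $t$ of batch $j$ satisfies
$$\mathbb E\|w_t-\theta u\|^2\le Y_j-v_{j-1}.$$

By (3), $\|\bar w_{t+1}\|\le\|w_t-\theta u\|+b$, and the right side is determined before $\delta_t$ is drawn. Inequalities (4), (6) and Jensen's inequality give
$$Y_j-Y_{j-1}\le\frac{2\tilde\kappa}{\sqrt j}\Bigl(\sqrt{Y_j-v_{j-1}}+b\Bigr). \tag{10}$$
The bracket is at most $\sqrt{Y_j}+\sqrt{Y_{j-1}}$. Hence $\sqrt{Y_j}-\sqrt{Y_{j-1}}\le2\tilde\kappa/\sqrt j$, and $\sqrt{Y_j}\le b+4\tilde\kappa\sqrt j$. The other term of (6) gives $Y_j-Y_{j-1}\le2\tilde\kappa\lambda/(j\sqrt\Delta)$. Together with $\mathbb EM_N\le c_\rho Y_N$, these estimates prove (8).

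Now suppose that $\mathbb EM_j\ge c_\rho\mu j$ for all $j\le N$, so that $v_j\ge\mu j$. Apply $2\tilde\kappa\sqrt{X/j}\le\tilde\kappa^2+X/j$ in (10), with $X=Y_j-v_{j-1}$, and divide by $j-1$. For $j\ge2$ this yields
$$\frac{Y_j}j-\frac{Y_{j-1}}{j-1}\le\frac{\tilde\kappa^2}{j-1}-\frac\mu j+\frac{2\tilde\kappa b}{(j-1)^{3/2}}.$$
Sum over $J<j\le N$, and use $Y_J/J\le(1+4\tilde\kappa)^2$ and $\sum_{i\ge J}i^{-3/2}\le3/\sqrt J$. We obtain
$$(\mu-\tilde\kappa^2)\sum_{j=J+1}^N\frac1j\le(1+4\tilde\kappa)^2+\tilde\kappa^2+6\tilde\kappa\le17(1+\tilde\kappa)^2.$$
The harmonic sum is at least $\ln\frac{N+1}{J+1}$, which proves (9). □

We next show that these bounds describe real behavior. The following theorem does not require $\eta$ to be small.

**Theorem 3.** *There is a constant $C=C(B,\varepsilon)$ with the following property. Suppose*
$$\kappa\ge(1+17\varepsilon)\,\sigma\sqrt m,\qquad\min\{\Delta,n,\Lambda^2\}\ge Cm\ln(e+Nn). \tag{11}$$
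*Then the lock-out stream is well defined and $\Lambda$-separable. For every $j\le N$ with $\lambda\ge\Lambda+(j+1)\sigma\sqrt{m\Delta}$,*
$$\mathbb EM_j\ge(1-3\varepsilon)\,m\Bigl(1+\frac{\sigma-1}\rho\Bigr)j.$$

*Proof.* **Step 1: parameters and separability.** Set
$$h=(1-\varepsilon)^3\sigma\sqrt{m/\Delta},\qquad\ell^*=\frac{(1+6\varepsilon)\,m\sigma(\sigma-1)}{(1-\varepsilon)^2(1-2\varepsilon)\,n}.$$
We have $a\ge\varepsilon^2\Lambda/3$, $\sigma\le1/\varepsilon$ and $L\ge n$. By (11), the ratios $a^2/m$, $n/m$, $L/m$ and $\Delta/m$ can be made as large as we wish by increasing $C$. We may therefore assume the following.

- $a_m\ge(1-\varepsilon)a\ge2$ and $\varepsilon a^2\ge1$.
- The coefficients $\varphi_i,\psi_i$ exist, and $\varphi_i\ge1-\varepsilon$.
- $H\ge\varepsilon L/(2m)$ and $L'\ge(1-2\varepsilon)L$.
- Every filler group is nonempty and has at most $\Delta/(m(1-\varepsilon)^2)$ elements.
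- $\ell^*\le\varepsilon$, $\ \ell^*\|z\|_\infty<h$, and $\ell^*\sqrt{\Delta/B}\le\sigma\sqrt{m\Delta}$.

The first condition in (11) gives the decisive inequality
$$\frac{\chi\ell^*}{h}=\frac{(1+6\varepsilon)\,\sigma\sqrt m}{(1-\varepsilon)^7(1-2\varepsilon)\,\kappa}\le\frac{1+6\varepsilon}{(1-9\varepsilon)(1+17\varepsilon)}<1. \tag{12}$$

Opening instances have margin at least one under $u$, and conflict instances have margin $a/a_{i-1}\ge1$. A routine instance has margin at least
$$-\frac1{(\sigma-1)(1-\varepsilon)}+\frac\sigma{(\sigma-1)(1-\varepsilon)}\ge1.$$
Thus the stream is $\Lambda$-separable.

**Step 2: a good event.** Generate the queries as $\delta_t=\mathbf 1\{\xi_t\le p_t\}$, with independent uniform variables $\xi_t\in[0,1]$. Call a routine round *marked* if $\xi_t\le\pi$. List the routine rounds of all batches in order, and cut the list into blocks of length $W=\lceil\varepsilon a^2/\pi\rceil$.

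A complete block is *good* if it has at least $(1-\varepsilon)\pi W$ marked rounds. A conflict run is *good* if one of its rounds has $\xi_t\le\pi/\sigma$. There are at most $Nn$ complete blocks. By the Chernoff bound, the probability that some run or complete block is not good is at most
$$Nm\,e^{-\varepsilon n/(2m\sigma)}+Nn\,e^{-\varepsilon^3a^2/2}.$$
For large $C$, this is at most $\varepsilon$.

**Step 3: the invariant.** The first round has score zero, so it is queried with certainty and produces the weights $a(e_1+e_2)$.

From then on, define a *target* $\alpha$ for the weight of feature 1. It starts at $a$. It becomes $a_i$ at the first update of conflict run $i$, and it rises by $\nu$ just before each routine round. Hence $\alpha\in[(1-\varepsilon)a,a]$, and $\alpha$ returns to $a$ at the end of each batch. Let the *gap* $g$ be $\alpha$ minus the weight of feature 1.

We claim that the following holds during the first $j$ batches, as long as all runs and blocks completed so far are good:

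- $0\le g\le(1-\varepsilon)a\ell^*$, so that $g/\alpha\le\ell^*$.
- Feature 2 has weight $a$.
- The fillers of every run already queried have weights at least $h$, and Euclidean norm at most $\sigma$ within their group.
- All weights outside features 1, 2 and these fillers are zero.

We argue by induction on the rounds, first ignoring rescaling. Later opening rounds have score $a\ge1$ and change nothing.

*Case 1: conflict run $i$.* Until the first query, the score is $-(\sigma-1)(1-g/a_{i-1})<0$. Its query probability is at least $\rho/(\rho+\sigma-1)\ge\pi/\sigma$, so a good run contains a query. The loss is
$$\sigma-(\sigma-1)g/a_{i-1}\in[(1-\varepsilon)\sigma,\ \sigma].$$
The update therefore gives each filler of the group weight at least $h$, and gives the group norm at most $\sigma$. By the recursion for $a_i$, the new gap is
$$g\bigl(1-(\sigma-1)^2/a_{i-1}^2\bigr)\in[0,g].$$
The support fits the budget, so nothing is deleted. The remaining copies have score exactly one and change nothing. After the $m$ runs, the support has exactly $k_t$ elements.

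*Case 2: a routine round.* The gap first rises by $\nu$. Suppose for the moment that it still satisfies the claimed bound. The loss is then $g/\alpha\le\ell^*$ and the score lies in $[0,1]$, so a marked round is queried.

A query replaces $g$ by $g(1-1/\alpha^2)$. It also creates new entries on feature 3 and on the support of $z$. By (12) and Step 1, these entries are smaller than $h$. They are also smaller than one, while features 1 and 2 have weights larger than one. Truncation deletes exactly these new entries.

It remains to justify the bound on the gap after a rise. Let $g^*=\nu a^2/((1-\varepsilon)\pi)$, and consider the period since the gap was last at most $g^*$. In this period, each marked round has reduced the gap by at least $g^*/a^2$. A good block contained in the period therefore has net effect at most
$$\nu W-(1-\varepsilon)\pi W\,g^*/a^2=0.$$
At most $2W$ rises lie outside such blocks, and conflict runs do not increase the gap. Since $W\le2\varepsilon a^2/\pi$,
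$$g\le g^*+2\nu W\le(1+6\varepsilon)\frac{\nu a^2}\pi\le(1-\varepsilon)a\ell^*.$$
The last step uses $\nu\le m\sigma(\sigma-1)/\bigl((1-\varepsilon)(1-2\varepsilon)aL\bigr)$.

Finally, rescaling is inactive in each of these rounds. Features 1 and 2 contribute at most $2a\le\Lambda$ to $\|\bar w_{t+1}\|_1$. The fillers contribute at most $\sigma\sqrt{m\Delta}$ per batch, by Cauchy–Schwarz. The entries about to be deleted contribute at most $\ell^*\sqrt{\Delta/B}\le\sigma\sqrt{m\Delta}$. The total is at most $\lambda$, which completes the induction.

**Step 4: counting mistakes.** Fix a conflict run in the first $j$ batches. With probability at least $1-\varepsilon$, all runs and blocks completed before it are good. Condition on any such history. Every round of the run up to and including its first query is a mistake, and the query probability $p$ of these rounds satisfies
$$p\ge\pi/\sigma,\qquad 1/p\ge(1-\varepsilon)\bigl(1+(\sigma-1)/\rho\bigr).$$
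The expected number of these rounds is $(1-(1-p)^H)/p\ge(1-\varepsilon)/p$. Summing over the $mj$ runs and using $(1-\varepsilon)^3\ge1-3\varepsilon$ proves the theorem. □

Condition (11) allows horizons exponential in $\min\{\Delta,n,\Lambda^2\}/m$. With $m=1$ and $\sigma$ near one, it covers every load above one. Combining the three theorems gives the law announced in the introduction.

**Theorem 4.** *Fix $B$ and take $\lambda=\infty$. Let the other parameters vary so that $\kappa\to\kappa_0\in[0,\infty]$ and*
$$\eta\to0,\qquad N/\Lambda^2\to\infty,\qquad(1+\kappa^2)\ln(e+Nn)=o\bigl(\min\{\Delta,n,\Lambda^2\}\bigr). \tag{13}$$
*Put $F(m)=m+(\kappa\sqrt m-m)/\rho$.*

*(a) If $\kappa_0<1$, every $\Lambda$-separable stream has $\mathbb EM_N=O(c_\rho\Lambda^2)$. In particular, $\mathcal R=o(c_\rho)$.*

*(b) If $1<\kappa_0<\infty$, then $\mathcal R=\Theta(c_\rho)$. More precisely,*
$$(1-o(1))\max_{m\in\mathbb Z,\ 1\le m<\kappa_0^2}F(m)\ \le\ \mathcal R\ \le\ (1+o(1))\max_{m\in\mathbb R,\ 0\le m\le\kappa^2}F(m).$$

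*(c) If $\kappa_0=\infty$, then $\mathcal R=(1+o(1))\,c_\rho\kappa^2$.*

*Proof.* Part (a) is Theorem 1. Substituting $m=\kappa^2/\sigma^2$ shows that the real maximum in (b) equals $c_\rho\kappa^2$. Both upper bounds then follow from (9).

For the lower bound in (b), fix an integer $1\le m<\kappa_0^2$ and a small $\varepsilon$. Apply Theorem 3 with $\sigma=\kappa/((1+17\varepsilon)\sqrt m)$. Uniformly in $\rho$,
$$\frac{m\bigl(1+(\sigma-1)/\rho\bigr)}{F(m)}\ge\frac{\sigma-1}{\kappa/\sqrt m-1},$$
and the right side tends to one as $\varepsilon\to0$. Also $F(1)\ge\min\{1,\kappa-1\}/\pi\ge\min\{1,\kappa-1\}\,c_\rho$, which gives the order of $\mathcal R$.

For (c), apply Theorem 3 with $\sigma=(1+\varepsilon)\sigma_\rho$ and $m=\lfloor\kappa^2/((1+17\varepsilon)\sigma)^2\rfloor$. This gives $\mathcal R\ge(1-O(\varepsilon)-o(1))\,c_\rho\kappa^2$. Now let $\varepsilon\to0$. □

For an example of (13), take $B=1/2$, $\Lambda=L=s^2$, $\Delta=s^7$ and $N=s^5$, with $s\to\infty$. Then $\kappa=\pi\sqrt s$, and (13) holds for all $\pi\in[1/s,1)$. The threshold is at $\pi=1/\sqrt s$.

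## 5 PARAMETER ANALYSIS

We now draw consequences for the two tunable parameters and for the choice of query rule.

### 5.1 The Query Parameter

By Theorem 4(c), the worst sustained error per round, far above the threshold, is
$$\frac{\mathcal R}L\sim\frac{\Lambda^2L}\Delta\cdot\begin{cases}\dfrac{\rho}{4(1-\rho)(1+\rho)^2},&\rho\le1/2,\\[2mm]\dfrac{\rho^2}{(1+\rho)^2},&\rho\ge1/2.\end{cases}$$
The right side is strictly increasing in $\rho$. The harm from additional labels is also visible on a single stream.

**Corollary 1.** *Fix $\varepsilon\le1/100$. Consider two query parameters $\rho_-<\rho_+$ with loads $1-\varepsilon$ and $1+19\varepsilon$, both satisfying (13), and any radius $\lambda\ge2\Lambda\sqrt{d_T}/\varepsilon$. On the lock-out stream with $m=1$ and $\sigma=1+\varepsilon$,*
$$\frac{\mathbb EM_N(\rho_+)}{\mathbb EM_N(\rho_-)}=\Omega\Bigl(\frac{\min\{N,\lambda/\sqrt\Delta\}}{\Lambda^2}\Bigr)\longrightarrow\infty.$$

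*Proof.* Let $\pi_\pm$ correspond to $\rho_\pm$. Once $5\eta\le\varepsilon/2$, Theorem 1 bounds the denominator by $4\Lambda^2/(\varepsilon^2\pi_-)$. Theorem 3, with the largest permitted $j$, shows that the numerator is $\Omega(\min\{N,\lambda/\sqrt\Delta\}/\pi_+)$. The ratio $\pi_+/\pi_-$ is constant. Finally, $\lambda/\sqrt\Delta\ge\Lambda\sqrt N$ and $\sqrt N/\Lambda\to\infty$. □

### 5.2 The Projection Radius

Fix a load above one, assume (13), and let $\lambda\ge2\Lambda\sqrt{d_T}$. By (8) and Theorem 3, the worst-case total number of mistakes has order $c_\rho\min\{N,\lambda/\sqrt\Delta\}$, up to a factor $\ln N$. A smaller radius thus reduces the damage. However, the radius cannot be taken below order $\sqrt{d_T}$, because rescaling then causes a different failure at every query rate.

**Proposition 1.** *If $512\lambda^2+6\le Bd_T$, there is a 3-separable stream with $\mathbb EM_N\ge\pi(T/2-1)$ for every $\rho$.*

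*Proof.* Take $u=2e_1+e_2$ and all labels $+1$. Present $e_2$ during the first $\lfloor N/2\rfloor$ batches. Afterwards alternate between
$$x_\pm=\tfrac12e_1\pm\tfrac{\sqrt3}2f,$$
where $f$ is the unit vector with equal positive entries on $\lceil256\lambda^2\rceil$ further features. By then the budget is at least $Bd_T/2$, so nothing is truncated.

Let $v$ be the component of the weights in the span of $e_1$ and $f$. It starts at zero. Suppose that $\|v\|\le1/4$ and that $x_+$ is queried. The step lies in $[3/4,5/4]$, and $x_+\cdot x_-=-1/2$. The updated component $\bar v$ therefore satisfies
$$\|\bar v\|\le\tfrac32,\qquad\bar v\cdot f>\tfrac38,\qquad\bar v\cdot x_-\le\tfrac14-\tfrac38<0.$$
Its $\ell_1$ norm exceeds $6\lambda$, so rescaling restores $\|v\|\le1/4$, and the next round is a mistake. The case of $x_-$ is symmetric. There are at least $T/2$ alternating rounds, and each is queried with probability at least $\pi$. □

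### 5.3 Comparison with Random Queries

The baseline RFLLS of [1] queries every round with the same probability $\pi$. Inequality (4) then holds for all rounds, and Lemma 1 holds with $1/\pi$ in place of $c_\rho$. In the proof of Theorem 3, only Step 4 changes, with $p=\pi$.

RFLLS therefore has the same threshold. Taking $\sigma=1+\varepsilon$ shows that its sustained rate far above the threshold is $(1+o(1))\kappa^2/\pi$. When labels are scarce, so that $\rho\to0$, margin-based querying improves this rate by a factor of exactly four and leaves the threshold unchanged.

## 6 CONCLUSION

In the regime (13), a batch that adds $\Delta$ slots to FLLS can absorb about $\sqrt\Delta/\Lambda$ labels. Below this number, the sparsity steps cost only a constant factor in the mistake bound. Above it, many small updates can keep a relevant feature out of the model, even on noiseless data.

Three points remain open.

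- At a finite load above one, our bounds differ by an integrality gap. As $\rho\to0$, they coincide when $\kappa_0^2/4$ is an integer and are within 3% for all $\kappa_0\ge2$. We do not know the exact limit in general.
- The lower bound covers exponentially long fixed streams, but not infinite ones.
- All our results are worst-case. They show that noise is not needed for accuracy to fall with the query ratio, but they do not identify the cause on the datasets of [1].
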